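# Computational lower bounds for approximately-convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A function is $\Delta$-approximately convex if it lies within $\Delta$ of a 1-Lipschitz convex function throughout its domain. Li and Risteski showed that, on the $d$-dimensional ball, polynomially many evaluations find an $\epsilon$-minimizer exactly when $\Delta\lesssim\max\{\epsilon^2/\sqrt d,\epsilon/d\}$, up to logarithmic factors. Their lower bound hides the function behind an oracle. We prove lower bounds for algorithms that can read the function, which is given as a ReLU network.

For every $\delta>0$, the problem is NP-hard under randomized reductions at $\Delta=\epsilon/d^{1-\delta}$. This holds on the ball for $\epsilon\le1/\sqrt d$ and on products of simplices for $\epsilon\le1/5$, and in both cases the exponent of $d$ is optimal. Under the randomized Exponential Time Hypothesis (ETH), time $2^{\Omega(d\Delta/\epsilon)}$ is necessary on the ball for sufficiently small $\epsilon$. Under the same hypothesis, two hidden layers already rule out polynomial time on the simplex when $\epsilon=o(1)$ and $\Delta=\epsilon/d^{1-\delta}$.

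For larger $\epsilon$ on the ball, our bounds are weaker. We prove NP-hardness at $\Delta=\epsilon/d^{1/3-\delta}$. Just above the oracle threshold, we rule out time subquadratic in the network size under the randomized Strong ETH.

## 1 Introduction

Approximate convexity is one of the simplest assumptions under which a non-convex objective might be tractable. In the value-oracle model its power is well understood. Simulated annealing tolerates $\Delta=O(\epsilon/d)$ [BLNR15]. On the ball, a smoothed gradient method also tolerates $\Delta=O(\epsilon^2/\sqrt d)$, and no method does substantially better than these two [LR16].

The objectives that motivate this theory, such as training losses and likelihoods, come with formulas. An algorithm can inspect a formula, rewrite it, or build a relaxation from it. Oracle bounds do not constrain any of this. In fact, the known hard functions become trivial once they are written down, because their formulas display the secret direction. So it could have been that explicit approximately convex functions can always be minimized efficiently to within $O(\Delta)$, and that the loss of a factor $d$ was caused by the oracle.

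We show that this loss is a property of the optimization problem itself.

**Theorem** (NP-hardness, informal). *Given a ReLU network that is promised to be $\Delta$-approximately convex, it is NP-hard under randomized reductions to minimize it to within $\epsilon=d^{1-\delta}\Delta$. This holds on the ball for $\epsilon\le1/\sqrt d$, and on products of simplices for $\epsilon\le1/5$.*

Annealing achieves $\epsilon=O(d\Delta)$ without looking at the network. A stronger assumption narrows the gap further and makes the hard networks shallow.

**Theorem** (Running time and depth, informal). *Assume the randomized ETH. On the ball, for sufficiently small $\epsilon$, the problem takes time $2^{\Omega(d\Delta/\epsilon)}$. In particular, polynomial time is impossible once $\Delta\gg\epsilon\log d/d$. On the simplex, for $\epsilon=o(1)$, the factor $d^{1-\delta}$ is out of reach in polynomial time even for networks with two hidden layers.*

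On the ball with $\epsilon\gg1/\sqrt d$, we do not obtain superpolynomial hardness at the oracle threshold. There we prove a quadratic lower bound at that threshold, and NP-hardness at a larger value of $\Delta$.

## 2 Prior work

Algorithms for this problem appear in [DKS14], [BLNR15] and [LR16]. Query lower bounds were proved in [SV15] and [LR16]. They were refined in [PPTG] to $\Delta=O(\epsilon^2\sqrt{H/d}+\epsilon H/d)$ for a budget of $2^H$ queries. All of these lower bounds concern oracles.

For explicit objectives, deciding convexity of a quartic is NP-hard [AOPT13], and so is minimizing a general Lipschitz function on the ball [Tal19]. Neither result involves a promise of near-convexity.

The closest work in method is that of Dobzinski and Vondrák [DV12]. They turned oracle bounds for submodular maximization into computational ones by encoding a unique satisfying assignment in a list-decodable code. Section 4 is their scheme, adapted to networks. Our main task is to find convex functions and codes for which the scheme preserves a gap of nearly $d$.

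The algebraic code we use, together with its decoder, is from [PV05, GUV09]. Sequential decoding of random tree codes goes back to [Woz57]. The concatenation in Section 7.2 is of the kind used in [GR08].

## 3 Overview of results

We work with three bodies, all of diameter at most 2:

- the unit Euclidean ball $\mathbb B$;
- the simplex $\mathcal S=\{x\ge0:\sum_ix_i\le1\}$;
- the product of simplices $\mathcal P_{k,q}=\{x\in\mathbb R^{k\times q}:x\ge0,\ \sum_ix_{j,i}\le k^{-1/2}\text{ for all }j\}$, where $d=kq$.

Each lies in $\mathbb B$ and is closed under moving coordinates towards zero.

**Definition 3.1.** *An instance of $\mathrm{ACO}(\mathcal K,\epsilon,\Delta)$ is a feed-forward ReLU network $\tilde f$ with rational weights and description length $s$. It is promised that $|\tilde f-f|\le\Delta$ on $\mathcal K$ for some 1-Lipschitz convex $f$. An algorithm must output, with probability at least $2/3$, a point $\tilde x\in\mathcal K$ with $\tilde f(\tilde x)\le\min_{\mathcal K}\tilde f+\epsilon$.*

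Throughout, $\epsilon=\epsilon(d)\ge d^{-O(1)}$ is any fixed rational sequence computable in time $\mathrm{poly}(d)$. Polynomial time means time $\mathrm{poly}(s,d)$.

An integer sequence $H(d)$ is *admissible* if it is computable in time $\mathrm{poly}(d)$, satisfies $H(d)/\log d\to\infty$, and for large $d$ satisfies $H(d)\le d/64$ and $H(d+1)\le H(d)+1$. An example is $\lceil\log^2d\rceil$.

We use the hypotheses of [IP01] for bounded-error randomized algorithms. **ETH** says that, for some $\sigma>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{\sigma n})$. **SETH** says that for every $\gamma>0$ there is a $k$ such that $k$-SAT cannot be decided in time $O(2^{(1-\gamma)n})$.

**Theorem 3.1** (NP-hardness). *Fix $\delta\in(0,1)$ and let $\Delta=\epsilon/d^{1-\delta}$. Unless $\mathrm{NP}=\mathrm{RP}$:*

*(a) if $\epsilon\le d^{-1/2}$, then $\mathrm{ACO}(\mathbb B,\epsilon,\Delta)$ has no polynomial-time algorithm;*

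*(b) if $\epsilon\le1/5$, then no polynomial-time algorithm solves $\mathrm{ACO}(\mathcal P_{k,q},\epsilon,\Delta)$ for all $k,q$.*

**Theorem 3.2** (Running time). *Assume ETH with constant $\sigma$. Let $H$ be admissible, $\epsilon\le(dH)^{-1/2}$ and $\Delta=\epsilon H/d$. Then $\mathrm{ACO}(\mathbb B,\epsilon,\Delta)$ cannot be solved in time $2^{\sigma H/400}\,\mathrm{poly}(s,d)$.*

**Theorem 3.3** (Two hidden layers). *Assume ETH. Fix $\delta\in(0,1)$, let $\epsilon(d)\to0$, and let $\Delta=\epsilon/d^{1-\delta}$. Then $\mathrm{ACO}(\mathcal S,\epsilon,\Delta)$ has no polynomial-time algorithm, even for networks with two hidden layers.*

**Theorem 3.4** (Larger $\epsilon$ on the ball).

*(a) Assume SETH. Let $H$ be admissible, $\epsilon\le1/5$ and $\Delta=\epsilon^2\sqrt{H/d}+\epsilon H/d$. For no $\gamma>0$ can $\mathrm{ACO}(\mathbb B,\epsilon,\Delta)$ be solved in time $s^{2-\gamma}\,\mathrm{poly}(d)$.*

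*(b) Fix $\delta\in(0,1/3)$, and let $\epsilon\le1/20$ and $\Delta=\epsilon/d^{1/3-\delta}$. Unless $\mathrm{NP}=\mathrm{RP}$, $\mathrm{ACO}(\mathbb B,\epsilon,\Delta)$ has no polynomial-time algorithm.*

The hard networks in (a) have size $2^{O(H)}$, which is quasi-polynomial in $d$ for $H=\lceil\log^2d\rceil$. For that choice, lowering $\Delta$ by a polylogarithmic factor lets the algorithms of [LR16, BLNR15] succeed with $s\cdot\mathrm{poly}(d)$ arithmetic operations.

### 3.1 Proof techniques

An oracle lower bound uses convex functions $f_w$ that are close to a common function $G$ at most points. We let $w$ be the unknown satisfying assignment of a formula. The promise must hold at *every* point. So whenever $f_w(x)$ is far from $G(x)$, the network has to recover $w$ from $x$.

For the family of [LR16], this means decoding a spherical code at correlation about $1/\sqrt d$, which we do not know how to do efficiently. We therefore replace the hidden linear function by a hidden *order statistic*: the mean of the smallest entries of $x$ on a secret set of coordinates. This function is concave, and it is large only when many secret coordinates are large at once. A bound on the $\ell_1$ norm limits the number of large coordinates. Finding $w$ then becomes a list-recovery problem, which can be solved efficiently with lists almost as large as the alphabet.

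For two hidden layers, we replace the decoder by a sum over short fingerprints of the pieces of $w$. One second-layer gate checks that the fingerprints single out a satisfying assignment.

## 4 From hidden functions to explicit networks

Write $t_+=\max\{t,0\}$, $t_-=\max\{-t,0\}$ and $\rho(t)=t_+-(t-1)_+$. Let $\mathcal K$ be one of our three bodies, and let $\eta$ be the largest power of two not exceeding $\Delta/(8d)$.

**Definition 4.1.** *An $(\epsilon,\Delta)$-hiding family of cost $D$ consists of functions $G$ and $f_w$, for $w\in\{0,1\}^n$, with the following properties.*

1. *They are convex and 1-Lipschitz on $\mathcal K$, and vanish at $0$.*
2. *$G\ge0$ on $\mathcal K$, and $\min_{\mathcal K}f_w\le-3\epsilon$ for every $w$.*
3. *In time $D$ one can build Boolean circuits which, for $z\in\mathcal K\cap\eta\mathbb Z^d$, evaluate $G(z)$ and $f_w(z)$ to within $\Delta/4$, and list at most $2d$ strings including every $w$ with $|f_w(z)-G(z)|>\Delta/4$.*

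**Lemma 4.1.** *Suppose we have such a family with $\Delta\le\epsilon/4$. Let $V$ be a circuit with $n$ inputs and at most one satisfying assignment. In time $\tilde O(D+|V|)\cdot\mathrm{poly}(d/\Delta)$, deciding whether $V$ is satisfiable reduces to one instance of $\mathrm{ACO}(\mathcal K,\epsilon,\Delta)$.*

*Proof.* Put $f=f_w$ if $w$ satisfies $V$, and $f=G$ if $V$ is unsatisfiable.

We first build a circuit $\mathcal C$. On a grid point $z$, it computes the list and tests each entry with $V$. If an entry $w$ passes, it evaluates $f_w(z)$. Otherwise it evaluates $G(z)$. In all cases $|\mathcal C(z)-f(z)|\le\Delta/2$. Since $|f|\le1$, we may represent the output as $-2+\sum_{i\ge0}2^{1-i}b_i$ with finitely many bits $b_i$.

Replace the gates of $\mathcal C$ by $\mathrm{NOT}(a)=1-a$ and $\mathrm{AND}(a,b)=(a+b-1)_+$. These are correct on Boolean inputs, and they keep all values in $[0,1]$ on fractional inputs.

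Rounding to the grid is discontinuous, so we average $M=\lceil12d/\Delta\rceil$ copies of this network. Copy $m\in\{0,\dots,M-1\}$ receives the inputs
$$b^{\pm}_{i,j}=\rho\big(M(\pm x_i/\eta-j)-m\big),\qquad 1\le j\le1/\eta,$$
and interprets them as the point with coordinates $z_i=\eta\sum_j(b^+_{i,j}-b^-_{i,j})$.

Fix $x\in\mathcal K$. Each coordinate produces a fractional input in at most one copy. Hence at most $d$ copies have fractional inputs, and each of them errs by at most 3. In every other copy, $z_i$ lies between $0$ and $x_i$ and $|z_i-x_i|\le2\eta$. Thus $z\in\mathcal K$, and the copy's output is within $\Delta/2+2\eta\sqrt d\le3\Delta/4$ of $f(x)$. The average $\tilde f$ therefore satisfies
$$|\tilde f(x)-f(x)|\le3\Delta/4+3d/M\le\Delta.$$

Given an $\epsilon$-minimizer $\tilde x$ of $\tilde f$, round it towards zero to a grid point $z$. If $V$ is satisfiable, then $f(\tilde x)\le-2\epsilon+2\Delta$, so $\mathcal C(z)<-\epsilon$. Otherwise $\mathcal C(z)\ge-\Delta>-\epsilon$. $\square$

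The uniqueness assumption costs little. By [VV86], adding random parity constraints to a satisfiable circuit leaves exactly one solution with probability $\Omega(1/n)$. This adds no inputs and preserves unsatisfiability. So a bounded-error algorithm for circuits with at most one solution yields one for all circuits, with $\mathrm{poly}(n)$ calls. We stop any call that exceeds its time bound. Recall also that $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$.

Some of our codes are random and have the required property with probability at least $0.99$. The extra error is removed by repetition. We always take $n$ sufficiently large. In particular, $\Delta\le\epsilon/4$ in each application.

## 5 Hardness at the rate $\epsilon/d$

### 5.1 The family $\{f_w\}$

**Definition 5.1.** *A code $c:\{0,1\}^n\to[q]^k$ is $(\ell,a)$-recoverable if both encoding and the following task take time $\mathrm{poly}(kq)$. Given $S_1,\dots,S_k\subseteq[q]$, each of size at most $\ell$, list at most $2kq$ strings, including every $w$ such that $c_j(w)\notin S_j$ for fewer than $a$ indices $j$.*

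Let $C_w=\{(j,c_j(w)):j\in[k]\}$. For $y\in\mathbb R^{k\times q}$ define
$$\lambda_w(y)=\min_{I\subseteq C_w,\ |I|=a}\ \frac1a\sum_{e\in I}y_e,\qquad N(y)=\max_j\sum_i|y_{j,i}|.$$

**Construction 5.1.** *Put $y=\sqrt k\,x$. On $\mathcal P_{k,q}$, let $G=0$ and $f_w(x)=-3\epsilon\lambda_w(y)$.*

*On a ball of dimension $d\ge kq$, ignore all but $kq$ coordinates, and let*
$$f_w(x)=3\epsilon\Big[\tfrac1a\|y_-\|_1+\max\{-\lambda_w(y_+),\,N(y)-2\}\Big],$$
$$G(x)=3\epsilon\Big[\tfrac1a\|y_-\|_1+\max\{0,\,N(y)-2\}\Big].$$

**Lemma 5.1.** *Let $c$ be $(\ell,a)$-recoverable and let $\Delta\ge24\epsilon/\ell$. Construction 5.1 is an $(\epsilon,\Delta)$-hiding family of cost $\mathrm{poly}(d/\Delta)$:*

- *on $\mathcal P_{k,q}$, if $3\epsilon\sqrt{k/a}\le1$;*
- *on $\mathbb B$, if $3\epsilon\sqrt{kq}\,(1+\sqrt k/a)\le1$.*

*Proof.* *Convexity and Lipschitz constants.* The function $\lambda_w$ is a minimum of linear functions of norm $a^{-1/2}$. This settles the polytope. For the ball, observe that
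$$\tfrac1a\|y_-\|_1-\lambda_w(y_+)=\max_{I\subseteq C_w,\ |I|=a}\ \frac1a\Big[\sum_{e\notin I}(y_e)_--\sum_{e\in I}y_e\Big].$$
The right side is convex and $(\sqrt{kq}/a)$-Lipschitz in $y$, as is $\frac1a\|y_-\|_1$. The function $N$ is convex and $\sqrt q$-Lipschitz. Hence $f_w$ and $G$ are maxima of convex functions, and their Lipschitz constants in $x$ are at most $3\epsilon\sqrt k(\sqrt{kq}/a+\sqrt q)\le1$.

*Values.* All the functions vanish at $0$, and $G\ge0$. If $y$ is the indicator of $C_w$, then $x$ is feasible and $\lambda_w(y)=N(y)=1$. So $f_w(x)=-3\epsilon$.

*Listing.* On the polytope, $N(y)\le1$. On the ball, if $N(y)\ge2$ then $f_w(x)=G(x)$ for all $w$, and we output the empty list. So assume $N(y)<2$, and put $S_j=\{i:y_{j,i}>2/\ell\}$. These sets have size at most $\ell$, so we can run the recovery algorithm. If $w$ is not listed, at least $a$ entries of $y_+$ on $C_w$ are at most $2/\ell$. Therefore
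$$|f_w(x)-G(x)|\le3\epsilon\lambda_w(y_+)\le6\epsilon/\ell\le\Delta/4.\qquad\square$$

### 5.2 Algebraic codes

Let $k$ be a power of two, and let $E$ be an irreducible polynomial of degree $n\ge2$ over $\mathbb F_k$. Fix integers $h\ge2$ and $m\ge1$. Identify $w$ with the polynomial $p_0$ of degree less than $n$ whose coefficients are the bits of $w$, and set $p_i=p_0^{h^i}\bmod E$. The Parvaresh–Vardy code has symbols
$$c_\alpha(w)=(p_0(\alpha),\dots,p_{m-1}(\alpha)),\qquad\alpha\in\mathbb F_k.$$
Thus $C_w\subseteq\mathbb F_k^{m+1}$. We include the known decoding argument for completeness.

**Lemma 5.2** ([PV05, GUV09]). *Let $A$ be a positive integer, and let $S\subseteq\mathbb F_k^{m+1}$ satisfy $|S|<Ah^m$. In time $\mathrm{poly}(k,n,A,h^m)$ one can list at most $h^m$ strings, including every $w$ with $|C_w\cap S|\ge A+nhm$.*

*Proof.* By linear algebra, find a nonzero polynomial $Q(Y,Z_0,\dots,Z_{m-1})$ vanishing on $S$, of degree less than $A$ in $Y$ and less than $h$ in each $Z_i$. Divide out all factors of $E(Y)$. The quotient still vanishes on $S$, because $E$ has no root in $\mathbb F_k$.

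For $w$ as in the statement, $Q(Y,p_0(Y),\dots,p_{m-1}(Y))$ has degree less than $A+nhm$ and at least that many roots. It is therefore zero. Hence $p_0$ is a root of $Q(Y,Z,Z^h,\dots,Z^{h^{m-1}})$, viewed as a polynomial in $Z$ over the field $\mathbb F_k[Y]/(E)$.

This polynomial has degree less than $h^m$. It is nonzero, since $E\nmid Q$ and distinct monomials in the $Z_i$ give distinct powers of $Z$. We list its roots. In characteristic two, both finding $E$ and finding roots take deterministic polynomial time [Sho90, Ber70]. $\square$

*Proof of Theorem 3.1.* Fix $m$ with $2/(m+1)<\delta$. Given a circuit with $n$ inputs, let $k$ be the least power of four with $k\ge n^m$. Set
$$q=k^m,\quad h=\Big\lfloor\frac{k}{4nm}\Big\rfloor,\quad A=\frac k4,\quad a=\frac k2,\quad\ell=\Big\lfloor\frac{h^m}{8}\Big\rfloor.$$
Then $k\ell<Ah^m$ and $A+nhm\le k/2$. By Lemma 5.2, the code is $(\ell,a)$-recoverable.

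Take $d=36kq$ for part (a) and $d=kq$ for part (b). In both cases $d=\mathrm{poly}(n)$. Since $n\le k^{1/m}$,
$$\ell=\Omega(k^{m-1})=\Omega\big(d^{1-2/(m+1)}\big),$$
so $24\epsilon/\ell\le\Delta$ for large $n$.

In (a), the Lipschitz bound of Lemma 5.1 is at most $6\epsilon\sqrt{kq}=\epsilon\sqrt d\le1$. In (b) it is $3\sqrt2\,\epsilon\le1$. By Lemmas 5.1 and 4.1, a polynomial-time algorithm in either case would put SAT in BPP. $\square$

### 5.3 Random tree codes

To obtain the exponent $d\Delta/\epsilon$, we need only $n$ blocks, and lists that fill a constant fraction of the alphabet.

**Lemma 5.3.** *For every power of two $q\ge8$, one can sample in time $\mathrm{poly}(nq)$ a code $\{0,1\}^n\to[q]^n$ that is $(q/8,1)$-recoverable with probability at least $0.99$.*

*Proof.* Put $t=nq+10$. Let $g$ be a $t$-wise independent uniform map from the nonempty binary strings of length at most $n$ to $[q]$. For example, take a random polynomial of degree less than $t$ over a sufficiently large binary field, and keep $\log_2q$ output bits. Define $c_j(w)=g(w_1\cdots w_j)$.

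Given the sets $S_j$, say that a string $u$ *survives* if $g(u_1\cdots u_j)\in S_j$ for every $j\le|u|$. The survivors form a rooted subtree of the binary tree. If at least $t$ nonempty strings survive, then some rooted subtree with exactly $t$ non-root vertices consists of survivors.

There are at most $4^{t+1}$ such subtrees, by the Catalan bound. Each survives with probability at most $8^{-t}$. There are at most $2^{nq}$ choices of the sets. So, except with probability $2^{nq}4^{t+1}8^{-t}=2^{-8}$, every choice of sets has fewer than $t$ nonempty survivors. Breadth-first search then finds them all. $\square$

*Proof of Theorem 3.2.* Given $n$, take the least $d$ with $H(d)\ge384n$. Admissibility gives $H=384n$ and $d=2^{o(n)}$. Let $q$ be the least power of two with $q\ge192d/H$. Then $nq\le d$.

Use Lemma 5.3, so that $k=n$, $a=1$ and $\ell=q/8$. We have
$$24\epsilon/\ell\le\epsilon H/d=\Delta,\qquad 3\epsilon\sqrt{nq}\,(1+\sqrt n)\le6\epsilon\sqrt{dn}\le1.$$
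Thus Lemmas 5.1 and 4.1 apply. An algorithm with the stated running time would decide 3-SAT in time $2^{0.96\sigma n+o(n)}$, contradicting ETH. $\square$

## 6 Two hidden layers

We need a constructive form of a standard approximation fact.

**Lemma 6.1.** *Fix $\nu$, and let $\Lambda\ge1$ and $0<\xi<1$. Given a polynomial-time computable $\Lambda$-Lipschitz function $[0,1]^\nu\to[0,1]$, one can build in time $\mathrm{poly}(\Lambda/\xi)$ a network with one hidden layer that approximates it uniformly to within $\xi$.*

*Proof.* Extend the function to be even and 2-periodic in each variable. A Fejér mean of order $\mathrm{poly}(\Lambda/\xi)$ approximates it to within $\xi/2$. This mean is a combination of polynomially many functions $\cos(\pi\langle\omega,x\rangle)$, with $\omega\in\mathbb Z^\nu$ and coefficients bounded by 1. Compute the coefficients by quadrature, and replace each cosine by a piecewise linear approximation in $\langle\omega,x\rangle$. Inverse-polynomial accuracy suffices in both steps. $\square$

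*Proof of Theorem 3.3.* By [CIKP08], ETH fails if, for every $\gamma>0$, 3-CNFs with at most one solution can be decided in randomized time $O(2^{\gamma n})$. Let $\varphi$ be such a formula.

Fix a large constant $r$, and a constant $p$ to be chosen later. Pad $\varphi$ with variables forced to zero so that $pr$ divides $n$, and put $q=2^{n/(pr)}$. Split an assignment into $p$ pieces $w_1,\dots,w_p\in\mathbb F_q^r$. We call the elements of $\mathbb F_q^r$ *labels*.

*The hidden function.* Let $t=\lceil2(r+1)/\delta\rceil$ and $\ell=\lfloor q^{1-\delta/2}\rfloor$. Choose a uniformly random map $c:\mathbb F_q^r\to[q]^t$. The probability that some product of $t$ sets of size at most $\ell$ contains the images of $q$ distinct labels is at most
$$2^{tq}\,q^{rq}\,q^{-(r+1)q}=(2^t/q)^q=o(1).$$
Assume that this does not happen.

Use $d=ptq$ coordinates, indexed by $[p]\times[t]\times[q]$, and define
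$$\mu_{j,u}(x)=\min_{i\le t}x_{j,i,c_i(u)},\qquad\lambda_w(x)=\min_{j\le p}\mu_{j,w_j}(x).$$
The function $\lambda_w$ is concave and 1-Lipschitz, and its maximum on $\mathcal S$ is $1/(pt)$. Call $u$ *active* in piece $j$ if $\mu_{j,u}(x)>1/\ell$. By the choice of $c$, every $x\in\mathcal S$ has fewer than $q$ active labels in each piece.

*The gates.* For $\alpha\in\mathbb F_{q^2}$, the fingerprint of a label $u$ is $u(\alpha)=\sum_{i=1}^ru_i\alpha^{i-1}$. Two distinct labels have equal fingerprints for fewer than $r$ values of $\alpha$.

There is one gate for each level $m\in\{2,\dots,\ell\}$, each $\alpha$, and each $z\in\mathbb F_{q^2}^p$. For this gate put
$$U_j=\{u:u(\alpha)=z_j\},\qquad P_{j,u}=\rho(\ell\mu_{j,u}-m),\qquad Q_{j,u}=\rho(\ell\mu_{j,u}-1).$$
Note that $P_{j,u}>0$ implies $Q_{j,u}=1$, and that both vanish on inactive labels.

Each clause meets a set $J$ of at most three pieces. Let $W$ be the sum of $\prod_{j\in J}Q_{j,u_j}$ over all clauses and all choices of $u_j\in U_j$, $j\in J$, that falsify the clause. Define
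$$Y_{m,\alpha,z}=\sum_{j=1}^p\Big[\sum_{u\in U_j}P_{j,u}-\sum_{\substack{u,u'\in U_j\\u\ne u'}}Q_{j,u}Q_{j,u'}\Big]-(p-1)-W,$$
where the pairs $(u,u')$ are ordered. This quantity has two properties.

1. *If $Y_{m,\alpha,z}>0$, then $\varphi$ has a solution $w$, with $z=(w_j(\alpha))_j$ and $\lambda_w(x)>m/\ell$.* Let $n_j$ count the labels $u\in U_j$ with $P_{j,u}>0$. The $j$th bracket is at most $n_j(2-n_j)$. So $Y>0$ forces $n_j=1$ for all $j$, which selects one label in each piece. If these labels falsified a clause, we would have $W\ge1$ and hence $Y\le0$.

2. *If $w$ is a solution and $\lambda_w(x)\ge(m+1)/\ell$, then for all but a $1/\ell$ fraction of $\alpha$ we have $Y_{m,\alpha,z}=1$ at $z=(w_j(\alpha))_j$.* Equality holds whenever no $w_j$ shares its fingerprint with another active label of its piece. The fraction of $\alpha$ for which this fails is at most $pqr/q^2\le1/\ell$.

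*The network.* Each $Y$ is a constant plus a signed sum of $\mathrm{poly}(n)\,q^{3r}$ terms. Each term is a $3\ell$-Lipschitz function of at most $3t$ coordinates. By Lemma 6.1, we can build a one-hidden-layer network $\hat Y$ with $|\hat Y-Y|\le1/3$ on $\mathcal S$, in time $q^C$ for large $n$. The integer $C$ depends on $r$ and $\delta$ but not on $p$. Set
$$\Phi=\frac1{\ell q^2}\sum_{m,\alpha,z}\rho(3\hat Y_{m,\alpha,z}-1),\qquad\tilde f=-3\epsilon pt\,\Phi.$$
This network has two hidden layers. A summand is $0$ when $Y\le0$, and it is $1$ when $Y=1$.

If $\varphi$ is unsatisfiable, property 1 gives $\tilde f=0$ on $\mathcal S$.

Suppose instead that $w$ is the solution. By property 1, for each $(m,\alpha)$ at most one $z$ contributes, and only when $m<\ell\lambda_w$. By property 2, at least $\ell\lambda_w-3$ levels contribute fully for a $1-1/\ell$ fraction of $\alpha$. Hence
$$\lambda_w-4/\ell\le\Phi\le\lambda_w.$$
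So $\tilde f$ is within $12\epsilon pt/\ell\le\Delta$ of the convex function $-3\epsilon pt\,\lambda_w$. That function has minimum $-3\epsilon$, and it is 1-Lipschitz for large $n$ because $\epsilon\to0$.

The promise therefore holds in both cases, and an $\epsilon$-minimizer has negative value exactly when $\varphi$ is satisfiable.

Choose $p=C+4$. There are at most $q^{2p+3}$ gates, so the construction takes time $O(q^{3p})=O(2^{3n/r})$. A polynomial-time algorithm would decide $\varphi$ in time $2^{O(n/r)}$, with an implied constant independent of $r$. Since $r$ is arbitrary, ETH fails. $\square$

## 7 Larger $\epsilon$ on the ball

Both parts of Theorem 3.4 use a random spherical code.

**Lemma 7.1.** *Let $n\ge6$ and $\theta=4\sqrt{n/d}$. Choose $v_w\in\{\pm d^{-1/2}\}^d$ independently and uniformly for $w\in\{0,1\}^n$. With probability at least $0.99$, every $x$ has fewer than $d$ indices $w$ with $|\langle v_w,x\rangle|>\theta\|x\|_2$.*

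*Proof.* Otherwise a signed sum of $d$ of the vectors has norm greater than $d\theta$. It then has inner product greater than $d\theta/2$ with a point of a fixed $\frac12$-net of the sphere, of size at most $5^d$. For fixed indices, signs and net point, Hoeffding's inequality bounds the probability of this by $e^{-d^2\theta^2/8}=e^{-2nd}$. A union bound gives $(10\cdot2^ne^{-2n})^d\le0.01$. $\square$

### 7.1 A quadratic bound at the oracle threshold

Here we decode by exhaustive search, and balance its cost against the cost of verifying a candidate. The family is that of [LR16], in the simplified form of [PPTG].

**Construction 7.1.** *Let $b=\theta+3\epsilon$ and $\beta_w(x)=\max\{\langle u,x\rangle:\|u\|_2\le1,\ |\langle u,v_w\rangle|\le\theta\}$. Define*
$$f_w(x)=\max\{\beta_w(x)-b,\ -3\epsilon\langle v_w,x\rangle\},\qquad G(x)=\max\{\|x\|_2-b,\ 0\}.$$

*Proof of Theorem 3.4(a).* Let $V$ have $2n$ inputs and at most one solution. Take the least $d$ with $H(d)\ge10^5n$. Then $d=2^{o(n)}$ and $3\epsilon\theta\le1/2$.

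The functions above are convex and 1-Lipschitz, and they vanish at $0$. Also $G\ge0$ and $f_w(v_w)=-3\epsilon$. Evaluating $\beta_w(x)$ is a computation in the plane spanned by $x$ and $v_w$.

Given $x$, list all $w$ with $|\langle v_w,x\rangle|>\theta\|x\|_2$. For an unlisted $w$, we have $\beta_w(x)=\|x\|_2$ and $3\epsilon|\langle v_w,x\rangle|\le\|x\|_2/2$. Hence $f_w(x)=G(x)$ if $\|x\|_2\ge2b$. Otherwise
$$|f_w(x)-G(x)|\le6\epsilon\theta b=96\epsilon n/d+72\epsilon^2\sqrt{n/d}\le\Delta/4.$$
By Lemma 7.1, this is a hiding family of cost $2^n\,\mathrm{poly}(d)$.

Apply Lemma 4.1 to the circuit $V'(w)=\bigvee_{u\in\{0,1\}^n}V(w,u)$, which also has at most one solution. The reduction takes time $2^{n+o(n)}\mathrm{poly}(|V|)$, and the same bound holds for $s$. We may assume $\gamma<1$. An algorithm with the stated running time would decide $V$ in time $2^{(1-\gamma/2)2n+o(n)}\mathrm{poly}(|V|)$, contradicting SETH. $\square$

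### 7.2 NP-hardness from binary codes

Passing each coordinate through a bounded function lets us use a binary code in place of a spherical one.

**Construction 7.2.** *Given a code $B:\{0,1\}^n\to\{\pm1\}^d$, let*
$$G(x)=5\epsilon\|x\|_2^2,\qquad f_w(x)=G(x)-\frac{10\epsilon}{d}\sum_{i=1}^dB_i(w)\sin(\sqrt d\,x_i).$$

*Proof of Theorem 3.4(b).* The Hessian of $f_w$ is diagonal, with entries $10\epsilon(1\pm\sin(\sqrt d\,x_i))\ge0$. On $\mathbb B$, its gradient has norm at most $20\epsilon\le1$. At $x=B(w)/(2\sqrt d)$, its value is $5\epsilon(\frac14-2\sin\frac12)<-3\epsilon$. Only the listing property remains.

Fix $m$ with $4/(3m)<\delta$. Let $k$ be the least power of two with $k\ge n^m$, and set
$$d=k^3,\qquad h=\lceil k^{3/m}\rceil,\qquad\tau=4nhm/k=O\big(d^{-1/3+4/(3m)}\big).$$
Take the code $c$ of Section 5.2. By Lemma 7.1 in dimension $k^2$, assign to each symbol $u\in\mathbb F_k^m$ a vector $v_u\in\{\pm1/k\}^{k^2}$. The corresponding threshold is $\theta=4\sqrt{m\log_2k}/k\le\tau/2$. Let $B(w)$ be the concatenation of the $k$ blocks $k\,v_{c_\alpha(w)}$.

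For $y\in[-1,1]^d$ with blocks $y_\alpha$, compute
$$S=\{(\alpha,u):|\langle v_u,y_\alpha\rangle|>\tau k/2\}.$$
Since $\|y_\alpha\|_2\le k$, Lemma 7.1 gives $|S|<k^3\le h^m$.

Suppose $|\langle B(w),y\rangle|>\tau d$. Each block contributes at most $k^2$ in absolute value, so more than $\tau k/2$ blocks contribute more than $\tau k^2/2$. Thus $|C_w\cap S|>2nhm$, and Lemma 5.2 with $A=1$ lists $w$. The list has at most $h^m\le2d$ entries.

Apply this decoder to a vector $y$ that approximates $(\sin(\sqrt d\,x_i))_i$ to within $\tau$ in each coordinate. Every unlisted $w$ then satisfies $|f_w(x)-G(x)|\le20\epsilon\tau\le\Delta/4$. The cost is polynomial in $n$, so Lemma 4.1 completes the proof. $\square$

## 8 Discussion and open problems

### 8.1 The remaining range on the ball

For $\epsilon\le d^{-1/2}$, Theorem 3.1 and [BLNR15] determine the polynomial-time threshold up to a factor $d^{o(1)}$, unless $\mathrm{NP}=\mathrm{RP}$. For small constant $\epsilon$, we only place it between $d^{-1/2}$ and $d^{-1/3+o(1)}$.

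Construction 7.2 would close this gap if, for every $\delta>0$, there were an efficient binary code with $2^{d^{\Omega(1)}}$ words that could be list-decoded from any $y\in[-1,1]^d$ at correlation $d^{-1/2+\delta}$. Random codes have short enough lists, by Lemma 7.1. We know no such code with a polynomial-time decoder.

### 8.2 Simpler bodies and simpler networks

Section 6.2 of [LR16] remarks, without proof, that on the simplex one can tolerate $\Delta$ as large as $\epsilon$ when $\epsilon\ge d^{-1/2}$. Theorem 3.3 shows that, under ETH, this fails even when the function is given explicitly.

Our shallow construction uses its second layer to discard ambiguous fingerprints. We do not know whether the factor $d^{1-\delta}$ remains hard for networks with a single hidden layer.
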